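# Ordered SGD on Separable Data: Discarding Easy Samples Can Speed Up Margin Maximization Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the implicit bias of ordered SGD, which updates on the $q$ largest losses in each mini-batch of size $s$, for logistic regression on generic separable data. With a constant learning rate, mini-batch SGD approaches the maximum margin at the rate $1/\log t$. We compute the exact coefficient of $1/\log t$ for ordered SGD and show that it never exceeds that of mini-batch SGD. It vanishes exactly when the rank weights of the algorithm majorize the dual coefficients of the support vector machine. If the majorization is strict and the support vectors span the data, the margin gap from a zero initialization is $O(1/t)$ almost surely, and this rate is sharp. For $n$ Gaussian inputs in dimension $d$, we find sharp thresholds between the rates $1/\log t$, $1/\log^2 t$ and $1/t$. In particular, training on the worse of two random samples attains the rate $1/t$ once $d\ge(2+\varepsilon)n\log n$.

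## 1 Introduction

Among the linear classifiers that separate a training set, mini-batch stochastic gradient descent (SGD) on the logistic loss prefers one: its direction converges to the hard-margin support vector machine (SVM) (Soudry et al., 2018; Nacson et al., 2019a). This preference takes a very long time to appear. With a constant learning rate, the margin gap after $t$ steps is of order $1/\log t$. The usual remedies normalize the gradient, enlarge the steps or rescale the iterates.

Kawaguchi and Lu (2020) introduced a different modification, *ordered SGD*, which discards all but the $q$ largest losses in each mini-batch. Their motivation was that samples near the decision boundary should matter most. They identified the objective that the method minimizes and proved convergence and generalization bounds for it. Their convergence theorem requires a finite minimizer, however, and the unregularized logistic loss has none on separable data.

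We ask whether discarding the easy samples produces a better margin. One might expect no effect, because the logistic loss already suppresses samples far from the boundary, and because broad classes of reweighting schemes leave the limiting classifier unchanged (Xu et al., 2021; Zhai et al., 2023). The limiting classifier is indeed unchanged, but the time needed to approach it can fall from exponential to polynomial.

The reason lies in how the support vectors obtain their unequal weights in the SVM solution. Mini-batch SGD uses all samples equally often, so it can weight them unequally only by keeping their margins unequal. Ordered SGD can hold the margins nearly tied and use the samples with unequal frequencies.

This paper makes four contributions: i) we find the limiting margins of the support vectors for every constant learning rate, and show that ordered SGD is never worse than mini-batch SGD at order $1/\log t$ (Theorems 1 and 2), ii) we characterize when the $1/\log t$ term disappears and find the rates that replace it (Theorems 2 and 3), iii) we prove a finite-time bound with explicit constants (Theorem 4), and iv) we locate the dimension thresholds between the rates for Gaussian inputs (Theorem 5).

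## 2 Empirical Risk Minimization on Separable Data

Let $((x_i,y_i))_{i=1}^n$ be a dataset with $x_i\in\mathbb R^d$ and $y_i\in\{-1,1\}$. Write $z_i=y_ix_i$, scaled so that $\|z_i\|\le1$. The loss of sample $i$ is $L_i(\theta)=\ell(z_i^\top\theta)$, where
$$\ell(a)=\log(1+e^{-a}),\qquad \varphi(a):=-\ell'(a)=\frac1{1+e^a}.$$
We assume that the data are linearly separable. The SVM solution is $\hat w=\arg\min\{\|w\|: z_i^\top w\ge1\text{ for all }i\}$, and the maximum margin is $\mu=1/\|\hat w\|$. We measure progress by the relative margin gap
$$\operatorname{gap}(\theta)=1-\frac{\min_i z_i^\top\theta}{\mu\|\theta\|}.$$
The support vectors are the samples with $z_i^\top\hat w=1$. We number them $1,\dots,m$ and set aside the trivial case $m=1$.

**Assumption 1.** The support vectors are linearly independent, and $\hat w=\sum_{j=1}^m\alpha_jz_j$ with $\alpha_1\ge\dots\ge\alpha_m>0$.

After renumbering, this holds for almost every separable dataset (Soudry et al., 2018). It is in force throughout.

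Let $P$ be the orthogonal projection onto the span of the support vectors, and let $U$ be the subspace of that span orthogonal to $\hat w$. Every parameter vector decomposes orthogonally as
$$\theta=c\,\hat w+u+v,\qquad c=\mu^2\hat w^\top\theta,\quad u\in U,\quad v=(I-P)\theta. \tag{1}$$
Since $z_j^\top\theta=c+z_j^\top u$ for $j\le m$, the component $u$ measures how unequal the margins of the support vectors are.

## 3 Algorithm

Fix $1\le q\le s\le n$ and a constant learning rate $\eta>0$.

> **Algorithm 1** (ordered SGD; Kawaguchi and Lu, 2020). For $t=0,1,\dots$:
> 1. Draw a uniformly random set $S_t\subseteq\{1,\dots,n\}$ of size $s$, independently of the past.
> 2. Let $Q_t\subseteq S_t$ index the $q$ largest losses $L_i(\theta^t)$, with ties broken by index.
> 3. Set $\theta^{t+1}=\theta^t+\frac\eta q\sum_{i\in Q_t}\varphi(z_i^\top\theta^t)z_i$.

The case $q=s$ is mini-batch SGD. Kawaguchi and Lu show that the sample with the $j$-th largest loss belongs to $Q_t$ with probability
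$$\gamma_j=\binom ns^{-1}\sum_{l=0}^{q-1}\binom{j-1}l\binom{n-j}{s-l-1}.$$
The expected top-$q$ average of a mini-batch is therefore the ordered loss $L_q(\theta)=\frac1q\sum_j\gamma_jL_{(j)}(\theta)$. A subscript $(j)$ always denotes the $j$-th largest value.

Our results compare these rank weights with the dual coefficients. Put $\Gamma_j=\gamma_1+\dots+\gamma_j$ and $A_j=\alpha_1+\dots+\alpha_j$, with $\Gamma_0=A_0=0$. Then $\Gamma_n=q$ and $A_m=\|\hat w\|^2$.

**Definition 1.** Let $\Phi$ be the greatest convex function on $[0,A_m]$ with $\Phi(A_j)\le\Gamma_j$ for $0\le j\le m$, and let $\omega_j$ be its slope on $(A_{j-1},A_j)$. The *majorization slack* is
$$\beta=\min_{1\le j<m}\frac{\Gamma_j/\Gamma_m-A_j/A_m}{\min\{j,m-j\}}.$$

The sequence $0<\omega_1\le\dots\le\omega_m$ is the isotonic regression of $(\gamma_j/\alpha_j)$ with weights $\alpha_j$. The condition $\beta\ge0$ says that $(\gamma_1,\dots,\gamma_m)$ majorizes $(\alpha_1,\dots,\alpha_m)$ once both are normalized to sum to one.

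As an illustration, take three orthogonal samples with $\|z_j\|^2=1/\alpha_j$, and let $\theta^0=0$. With $(s,q)=(2,1)$ the weights are $\gamma=(2/3,1/3,0)$, and the next section gives these margin gaps.

| $\alpha$ | mini-batch SGD | ordered SGD |
|---|---|---|
| $(6,1,1)$ | $\sim \frac{\log 6}{4\log t}$ | $\sim\frac{\log(3/2)}{4\log t}$ |
| $(2,1,1)$ | $\sim\frac{\log2}{2\log t}$ | $O(1/t)$ |

To keep the three margins tied, the first sample would need $3/4$ of the updates in the first row and $1/2$ of them in the second. It appears in $2/3$ of the mini-batches, which is enough only in the second row.

## 4 Optimization Theory

This section treats three questions in turn: (1) where the iterates go, (2) how their margin compares with that of mini-batch SGD, and (3) how fast it converges when the slack is positive. The proofs are in Appendix A.

**Theorem 1.** For every $\eta>0$ and every $\theta^0$, the sequence $\theta^t-\hat w\log t$ converges almost surely. Its limit $\tilde w$ satisfies
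$$z_j^\top\tilde w=\log(\eta\,\omega_j/q),\qquad j=1,\dots,m.$$

For $q=s$ we have $\omega_j=s/(n\alpha_j)$. This is the limit found by Nacson et al. (2019a) for small learning rates and support vectors that span the data. For $q<s$, the isotonic regression can pool support vectors with different dual coefficients, and their margins then become asymptotically equal.

**Theorem 2.** For every $\eta>0$ and every $\theta^0$, almost surely,
$$\lim_{t\to\infty}\operatorname{gap}(\theta^t)\log t=C(s,q):=\sum_{j=1}^m\frac{\alpha_j}{A_m}\log\frac{\omega_j}{\omega_1}.$$
This constant has the following properties.

1. $C(s,q)=0$ if and only if $\beta\ge0$.
2. $C(s,q)$ is nondecreasing in $q$ and nonincreasing in $s$.
3. $C(s,q)\le C(s,s)=\sum_j\frac{\alpha_j}{A_m}\log\frac{\alpha_1}{\alpha_j}$. The inequality is strict if and only if $q<\min\{s,m\}$ and $\alpha_1>\alpha_m$.

Thus mini-batch SGD avoids the $1/\log t$ term only when all dual coefficients are exactly equal. Ordered SGD avoids it under the open condition $\beta>0$. Since $\beta>0$ always holds for $(s,q)=(n,1)$, every dataset has a critical mini-batch size from which $C(s,1)=0$.

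To describe what happens when $\beta>0$, let $\sigma_{\min}$ be the smallest singular value of $[z_1,\dots,z_m]$, and define
$$\kappa=\beta\,\sigma_{\min}\Gamma_m/q\in(0,1].$$

**Proposition 1.** Suppose $\beta>0$. For $u\in U$ and $f_j=-z_j^\top u$ $(j\le m)$,
$$\frac1q\sum_{j=1}^m\gamma_jf_{(j)}\ge\kappa\|u\|. \tag{2}$$
If also $m=n$, then $L_q(c\hat w+u)\ge L_q(c\hat w)+\kappa\varphi(c)\|u\|$ for all $c\in\mathbb R$.

When $m=n$, the ordered loss therefore has a V-shaped valley whose floor is the SVM direction. In particular, its minimizer under any positive weight decay is exactly a positive multiple of $\hat w$. The next theorem shows that the unregularized iterates follow this valley closely.

**Theorem 3.** Suppose $\beta>0$. For every $\eta>0$ and every $\theta^0$, the following hold almost surely.

1. $\max_{i,j\le m}|z_i^\top\theta^t-z_j^\top\theta^t|=O(\log t/t)$.
2. $\operatorname{gap}(\theta^t)\log^2t\to\frac12\mu^2\|(I-P)\tilde w\|^2$.
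3. If $\theta^0$ and all samples lie in the span of the support vectors, then $\operatorname{gap}(\theta^t)$ and the angle between $\theta^t$ and $\hat w$ are both $O(1/t)$. If moreover $s<n$, then $\limsup_t t\operatorname{gap}(\theta^t)>0$.

Two linear classifiers disagree on an isotropic Gaussian input with probability equal to their angle divided by $\pi$. In case 3, ordered SGD thus disagrees with the SVM on an $O(1/t)$ fraction of such inputs. For mini-batch SGD with $\alpha_1>\alpha_m$, Theorem 1 makes this fraction $\Theta(1/\log t)$.

An asymptotic rate could conceal an exponentially long transient. The following bound excludes one when every sample is a support vector and the learning rate is suitably small.

**Theorem 4.** Suppose $m=n$, $\beta>0$ and $\theta^0=0$. Given $T\ge1$ and $\delta\in(0,1)$, let
$$\Lambda=\log\frac{517\,T}{\kappa^2\delta},\qquad 0<\eta\le\frac{\kappa\min\{1,\kappa/\mu^2\}}{512\,\Lambda}.$$
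With probability at least $1-\delta$, for all $1\le t\le T$,
$$\operatorname{gap}(\theta^t)\le\frac{64\,\Lambda}{\kappa\mu^2\,t\,\log(1+\eta\mu^2t/4)}.$$

## 5 Dimension Thresholds

We now show that positive slack is typical in high dimension, even when $s$ and $q$ stay fixed as the dataset grows. Let the labels be fixed and the inputs be independent $N(0,I_d)$ vectors, rescaled by a common factor so that the largest has norm one.

**Theorem 5.** Fix $1\le q<s$ and take $\theta^0=0$. Let $n\to\infty$ with $d/(2n\log n)\to\tau\in(0,\infty]$, and set
$$\tau_*=\max\left\{\frac{q^2}{(s-q)^2},\ \frac1{s-q+1}\right\}.$$
With probability tending to one over the data, the following hold for every $\eta>0$, almost surely over the mini-batches, as $t\to\infty$.

1. If $\tau<\tau_*$, then $\operatorname{gap}(\theta^t)=\Theta(1/\log t)$.
2. If $\tau_*<\tau<1$, then $\operatorname{gap}(\theta^t)=\Theta(1/\log^2t)$.
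3. If $\tau>\max\{\tau_*,1\}$, then $\operatorname{gap}(\theta^t)=O(1/t)$. In this case $m=n$, $\kappa=\Omega(1/n)$ and $\mu^2=(1+o(1))/n$.

For mini-batch SGD, $C(s,s)\to\log(1+\tau^{-1/2})$ in probability.

The two terms in $\tau_*$ come from different obstructions. Below the first, the support vector with the largest dual coefficient is not drawn often enough. Below the second, the one with the smallest coefficient cannot be discarded often enough.

If $q\le s/2$, then $\tau_*\le1$, and the rate $1/t$ begins at $d\sim2n\log n$. Kawaguchi and Lu use $s=64$ and reduce $q$ through $32,16,8,4$. The corresponding values of $\tau_*$ are $1,\frac19,\frac1{49},\frac1{61}$.

In case 3, Theorem 4 with $\eta$ of order $1/(n\Lambda)$ reaches gap $\varepsilon$ in $\tilde O(n^2/\varepsilon)$ steps. On the same dataset, with $\tau<\infty$, mini-batch SGD with any constant learning rate needs $\exp((C(s,s)+o(1))/\varepsilon)$ steps, as $\varepsilon\to0$, before its gap stays below $\varepsilon$.

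## 6 Related work and extension

We know of no earlier margin analysis of ordered SGD. The closest work falls into four groups.

**Implicit bias.** Soudry et al. (2018) proved the expansion $\hat w\log t+O(1)$ for gradient descent on generic data, and Nacson et al. (2019a) extended it to SGD. Our proof of Theorem 1 uses their device of tracking the distance to $\hat w\log t$ plus a fixed vector. Wu et al. (2023) allow any constant step size for gradient descent. Xu et al. (2021) and Zhai et al. (2023) show that fixed or suitably convergent sample weights do not change the limiting direction. Our results show that rank-dependent weights can nevertheless change the rate.

**Fast margin maximization.** Normalized full gradients give polynomial rates (Nacson et al., 2019b; Ji and Telgarsky, 2021). Ji et al. (2021) obtain $\tilde O(1/t^2)$ with momentum, and $O(1/\sqrt t)$ for a stochastic method that samples according to all $n$ current losses. Wang et al. (2024) obtain exponential convergence under conditions on the data by rescaling the iterates, and Li et al. (2026) analyze normalized mini-batch methods. Our bounds depend on the instance, and we do not propose ordered SGD as the fastest SVM solver. The new point is that the rate $1/t$ arises from comparisons within a mini-batch alone, with a constant learning rate and unnormalized logistic gradients.

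**Rank-weighted objectives.** The maximal loss (Shalev-Shwartz and Wexler, 2016) and the average top-$k$ loss (Fan et al., 2017) are the cases $s=n$ of the ordered loss. Isotonic regression is a known tool for such objectives (Lim and Wright, 2016; Mehta et al., 2023), and sorted penalties are known to create ties among regression coefficients (Bondell and Reich, 2008). The restriction of dual coefficients to a polytope is familiar from reduced convex hulls (Bennett and Bredensteiner, 2000). Our fluctuation bound follows the drift method of Hajek (1982). On orthonormal data, the case $(s,q)=(2,1)$ is the two-choice allocation process of Azar et al. (1999).

**Support vector proliferation.** Hsu et al. (2021) studied when every sample is a support vector, and Ardeshir et al. (2021) proved that the Gaussian threshold is $d\sim2n\log n$. The boundary $\tau=1$ in Theorem 5 is their threshold, and we adopt their leave-one-out approach. The boundary $\tau_*$ also requires the largest and the smallest positive dual coefficients below that threshold.

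## 7 Conclusion

Ordered SGD and mini-batch SGD have the same limiting classifier on generic separable data, but they can approach it on exponentially different time scales. The $1/\log t$ term of the margin gap disappears exactly when the rank weights majorize the SVM dual coefficients. Our results cover binary linear classifiers with independently drawn mini-batches. They leave open nonlinear models and the exact rate on the boundary $\beta=0$.

# Appendix

## A Proofs

We write $\mathbb E_t$ for expectation given $S_0,\dots,S_{t-1}$, and $c_t,u^t,v^t$ for the components (1) of $\theta^t$.

### A.1 Two lemmas on the weights

**Lemma 1.**

(a) The sequence $\gamma_j$ is nonincreasing and equals $s/n$ for $j\le q$. If $q<s$, then $\gamma_{q+1}<\gamma_q$.

(b) If $\gamma'$ denotes the weights for $(s,q-1)$ or for $(s+1,q)$, then $\gamma'_k\gamma_j\le\gamma'_j\gamma_k$ for $j<k$.

(c) For $k=s-q\ge1$ and $B_j=\binom{n-j}k/\binom{n-1}k$,
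$$\max\{1-sj/n,\ B_j\}\le\frac ns\gamma_j\le\binom{s-1}kB_j.$$

*Proof.* For $q=s$, all weights equal $s/n$. For $q<s$, condition on rank $j$ being drawn, and number the other ranks $1,\dots,n-1$ in order. Let $J$ be the $q$-th smallest number among the other $s-1$ members of the mini-batch. Then $\gamma_j=\frac sn\mathbb P(J\ge j)$, and $J$ has probability mass function
$$p_y\propto\binom{y-1}{q-1}\binom{n-1-y}{s-1-q},\qquad q\le y\le n-s+q.$$
This proves (a).

If $q=s$, then (b) follows from (a). Otherwise, either change of parameters moves both ends of the support of $J$ weakly to the left. On the common support, $p'_y/p_y$ is proportional to $(n-s+q-y)/(y-q+1)$ or to $n-s+q-y$, and so it decreases. Hence $p'_yp_x\le p'_xp_y$ for all $x<y$. Summing over $j\le x<k\le y$ gives (b).

For (c), rank $j$ is kept exactly when at least $k$ other members come from ranks $j+1,\dots,n$. Any $k$ specified members do so with probability $B_j$. This gives one lower bound and, by a union bound, the upper bound. Rank $j$ is also kept if no other member precedes it, which has probability at least $1-(s-1)(j-1)/(n-1)\ge1-sj/n$. ∎

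**Lemma 2.** Let $\pi_1\ge\dots\ge\pi_m$ have partial sums $\Pi_j$, with $\Pi_m=\Gamma_m$. For every $f\in\mathbb R^m$,
$$\sum_{j\le m}\gamma_jf_{(j)}-\sum_{j\le m}\pi_jf_j\ge\sum_{j<m}(\Gamma_j-\Pi_j)(f_{(j)}-f_{(j+1)}),$$
with equality if $f$ is nonincreasing.

*Proof.* Apply the rearrangement inequality $\sum\pi_jf_j\le\sum\pi_jf_{(j)}$ and sum by parts. ∎

### A.2 Proof of Theorem 1

We need two scalar inequalities. The first allows an arbitrary learning rate.

**Lemma 3.**

(a) If $B>0$ and $b\ge B+2$, then for all $a\in\mathbb R$,
$$\varphi(a)(a-b)+B\varphi(a)^2\le\ell(b)-\ell(a)+Be^{2B+4-2b}.$$

(b) If $b\ge3$, then for all $x\in\mathbb R$,
$$e^b\ell(b+x)-1+x\ge\tfrac13\min\{x^2,1\}-4e^{-b}.$$

*Proof.* (a) Let $D=\ell(b)-\ell(a)+\varphi(a)(b-a)$, which is nonnegative by convexity. If $a\ge b-B-2$, the claim follows from $\varphi(a)\le e^{-a}$. In the remaining cases it suffices to show $D\ge B\varphi(a)$.

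If $0\le a<b-B-2$, then $\ell(a)\le e^{-a}\le2\varphi(a)$, so $D\ge\varphi(a)(b-a-2)\ge B\varphi(a)$. If $a<0$, convexity gives $\ell(a)+a\varphi(a)\le\ell(0)\le2\varphi(a)$, so $D\ge\varphi(a)(b-2)\ge B\varphi(a)$.

(b) For $|x|\le1$, use $\log(1+y)\ge y-y^2/2$ and $e^{-x}-1+x\ge x^2/3$. The left side is convex in $x$, nonpositive at $0$, and positive at $\pm1$ by the bound just proved. It therefore increases as $x$ moves outward from $\pm1$. ∎

*Proof of Theorem 1.* Put $\pi_j=\alpha_j\omega_j$. Its partial sums are $\Pi_j=\Phi(A_j)\le\Gamma_j$, with equality when $j=m$ or $\omega_j<\omega_{j+1}$. The sequence $\pi$ is nonincreasing. This is clear at an index with $\omega_j=\omega_{j+1}$, and at any other index $\pi_j\ge\gamma_j\ge\gamma_{j+1}\ge\pi_{j+1}$.

The $j$-th largest of all losses is at least the $j$-th largest loss of a support vector. Lemma 2 thus gives
$$L_q(\theta)\ge\frac1q\sum_{j\le m}\pi_jL_j(\theta)\quad\text{for all }\theta. \tag{3}$$

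Define $\zeta_0=0$, $\delta_t=e^{-\zeta_t}$ and $\zeta_{t+1}=\zeta_t+\delta_t$. Then $\delta_t\to0$ and $1/\delta_{t+1}-1/\delta_t=(e^{\delta_t}-1)/\delta_t\to1$. Hence $t\delta_t\to1$ and $\zeta_t-\log t\to0$.

Let $w$ be the vector in the span of the support vectors with $z_j^\top w=\log(\eta\omega_j/q)$ for $j\le m$. Set
$$\bar\theta^t=\zeta_t\hat w+w,\qquad r^t=\theta^t-\bar\theta^t,\qquad a_i=z_i^\top\theta^t,\qquad b_i=z_i^\top\bar\theta^t.$$
Then $\eta\pi_j/q=\delta_t\alpha_je^{b_j}$ for $j\le m$. Fix $\Delta\in(0,1]$ such that $z_i^\top\hat w\ge1+\Delta$ for all $i>m$.

For large $t$, the $m$ largest losses at $\bar\theta^t$ are $\ell(b_1)\ge\dots\ge\ell(b_m)$, and consecutive ones differ only where $\Pi_j=\Gamma_j$. The equality case of Lemma 2 and the bound $\ell(b)\le e^{-b}$ give
$$\eta L_q(\bar\theta^t)\le\delta_t\sum_{j\le m}\alpha_j+O(t^{-1-\Delta}). \tag{4}$$
The implied constants in (4) through (6) are deterministic.

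Jensen's inequality and Lemma 3(a) with $B=\eta/2$ give, for large $t$,
$$\begin{aligned}\|\theta^{t+1}-\bar\theta^t\|^2&\le\|r^t\|^2+\frac{2\eta}q\sum_{i\in Q_t}\Big[\varphi(a_i)(a_i-b_i)+\frac\eta2\varphi(a_i)^2\Big]\\&\le\|r^t\|^2+\frac{2\eta}q\sum_{i\in Q_t}[\ell(b_i)-\ell(a_i)]+O(t^{-2}).\end{aligned}$$
The conditional mean of $\frac1q\sum_{Q_t}\ell(a_i)$ is $L_q(\theta^t)$. That of $\frac1q\sum_{Q_t}\ell(b_i)$ is at most $L_q(\bar\theta^t)$, because $Q_t$ is one of the $q$-subsets of $S_t$. Moreover, $r^{t+1}=\theta^{t+1}-\bar\theta^t-\delta_t\hat w$ and $\hat w^\top\theta^{t+1}\ge\hat w^\top\theta^t$. Therefore
$$\mathbb E_t\|r^{t+1}\|^2\le\|r^t\|^2-2\big[\eta L_q(\theta^t)-\eta L_q(\bar\theta^t)+\delta_t\hat w^\top r^t\big]+O(t^{-2}). \tag{5}$$

By (3), (4) and $\hat w=\sum\alpha_jz_j$, the bracket is at least
$$\delta_t\sum_{j\le m}\alpha_j\big[e^{b_j}\ell(b_j+z_j^\top r^t)-1+z_j^\top r^t\big]-O(t^{-1-\Delta}).$$
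Lemma 3(b) now yields
$$\mathbb E_t\|r^{t+1}\|^2\le\|r^t\|^2-\frac23\delta_t\sum_{j\le m}\alpha_j\min\{(z_j^\top r^t)^2,1\}+O(t^{-1-\Delta}). \tag{6}$$

We apply the theorem of Robbins and Siegmund (1971): if nonnegative adapted sequences satisfy $\mathbb E_tV_{t+1}\le V_t-W_t+\epsilon_t$ with $\sum\epsilon_t<\infty$, then almost surely $V_t$ converges and $\sum W_t<\infty$. It follows that $\|r^t\|$ converges. Since $\sum\delta_t=\infty$, we also have $\liminf\|Pr^t\|=0$.

As $r^t$ is bounded, $\varphi(z_i^\top\theta^t)=O(t^{-1-\Delta})$ for $i>m$. Only these samples move $(I-P)r^t$, so that component converges. Consequently $\|Pr^t\|^2=\|r^t\|^2-\|(I-P)r^t\|^2$ converges, and its limit must be zero. This proves the theorem, with $P\tilde w=w$. ∎

### A.3 Proof of Theorem 2

By Theorem 1, the sequences $c_t-\log t$, $u^t$ and $v^t$ converge, and the smallest margin eventually belongs to a support vector. Put $F_t=\max_{j\le m}(-z_j^\top u^t)$, which is nonnegative because $\sum\alpha_jz_j^\top u^t=0$. For large $t$,
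$$\operatorname{gap}(\theta^t)=1-\frac{1-F_t/c_t}{\sqrt{1+\mu^2\|u^t+v^t\|^2/c_t^2}}=(1+o(1))\left[\frac{F_t}{c_t}+\frac{\mu^2(\|u^t\|^2+\|v^t\|^2)}{2c_t^2}\right]. \tag{7}$$
Since $F_t=\sum_j\frac{\alpha_j}{A_m}z_j^\top\theta^t-\min_{j\le m}z_j^\top\theta^t\to C(s,q)$, the limit follows.

*Part 1.* The constant vanishes exactly when $\Phi$ is linear. This happens exactly when every point $(A_j,\Gamma_j)$ lies on or above the chord from $(0,0)$ to $(A_m,\Gamma_m)$, which is the condition $\beta\ge0$.

*Part 2.* Summation by parts gives
$$C(s,q)=\sum_{j<m}\Big(1-\frac{A_j}{A_m}\Big)\log\frac{\omega_{j+1}}{\omega_j}. \tag{8}$$
We show that each ratio is monotone. Let $R(a,b)=(\Gamma_b-\Gamma_a)/(A_b-A_a)$. The function $\Phi$ has a corner at $A_j$ exactly when $\max_{a<j}R(a,j)<\min_{b>j}R(j,b)$, and these two numbers are then $\omega_j$ and $\omega_{j+1}$. The maximum is positive. Thus, for $\lambda>1$,
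$$\omega_{j+1}\ge\lambda\omega_j\iff R(j,b)\ge\lambda R(a,j)\ \text{ for all }0\le a<j<b\le m. \tag{9}$$

Let primes refer to $(s,q-1)$ or $(s+1,q)$, and suppose $\lambda:=\omega'_{j+1}/\omega'_j>1$. Then $\gamma'_{j+1}>0$, so $R'(a,j)>0$ for all $a<j$. Summing Lemma 1(b) over $(a,j]\times(j,b]$ gives
$$R(j,b)R'(a,j)\ge R'(j,b)R(a,j)\ge\lambda R'(a,j)R(a,j).$$
By (9), $\omega_{j+1}/\omega_j\ge\omega'_{j+1}/\omega'_j$. This inequality is trivial when the primed ratio is one, so part 2 follows from (8).

*Part 3.* The inequality follows from part 2, and the formula from $\omega_j=s/(n\alpha_j)$ for $q=s$. If $q\ge\min\{s,m\}$, then $\gamma_1=\dots=\gamma_m$ and the two constants agree. If $\alpha_1=\alpha_m$, both vanish.

In the remaining case, equality would force every ratio in (8) to equal $\alpha_j/\alpha_{j+1}$. Then $\alpha_j\omega_j$ is constant, so $\Phi(A_j)=j\Gamma_m/m$. An index with $\alpha_j>\alpha_{j+1}$ is a corner, where we get $\Gamma_j=j\Gamma_m/m$. This is impossible, because $\gamma_1,\dots,\gamma_m$ is nonincreasing and nonconstant by Lemma 1(a). ∎

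### A.4 Proof of Proposition 1

Apply Lemma 2 with $\pi_j=\alpha_j\Gamma_m/A_m$. We have $\sum\pi_jf_j=0$ because $u\perp\hat w$. If $f_*$ is a median of $f_1,\dots,f_m$, then
$$\sum_{j\le m}\gamma_jf_{(j)}\ge\beta\Gamma_m\sum_{j<m}\min\{j,m-j\}(f_{(j)}-f_{(j+1)})=\beta\Gamma_m\sum_{j\le m}|f_j-f_*|.$$
Since $f_j-f_*=-z_j^\top(u+f_*\hat w)$, the last sum is at least $\sigma_{\min}\|u+f_*\hat w\|\ge\sigma_{\min}\|u\|$. This proves (2).

For $m=n$, combine (2) with $\ell(c-f_j)\ge\ell(c)+\varphi(c)f_j$ and $L_q(c\hat w)=\ell(c)$. ∎

### A.5 Proofs of Theorems 3 and 4

Both theorems rest on one drift estimate. Assume $\beta>0$, and define
$$\rho=\frac{\min\{1,\kappa/\mu^2\}}{64},\qquad h_t=2\eta\varphi(c_t),\qquad X_t=\frac{\|u^t\|}{h_t},\qquad Y_t=e^{\kappa X_t/8}.$$
Call time $t$ *regular* if
$$\|u^t\|\le\rho,\qquad h_t\le\rho,\qquad \varphi(z_i^\top\theta^t)\,z_i^\top\hat w\le\tfrac\kappa2\varphi(c_t)\ \text{ for all }i>m.$$

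**Lemma 4.** Fix $t_0$, and let $N$ be the first time at or after $t_0$ that is not regular. For all $t\ge t_0$,
$$\mathbb E[Y_t\mathbf 1\{N\ge t\}]\le\mathbb EY_{t_0}+516/\kappa^2.$$

*Proof.* Let $t$ be regular. Since $|(\log\varphi)'|\le1$, we have $\varphi(c_t)/2<\varphi(z_j^\top\theta^t)<2\varphi(c_t)$ for $j\le m$. The support vectors therefore have the $m$ largest losses, and
$$\|u^{t+1}-u^t\|\le h_t,\qquad 0\le c_{t+1}-c_t\le\mu^2h_t\le1.$$
Using $e^x-1\le2x$ on $[0,1]$, we get
$$\frac1{h_{t+1}}-\frac1{h_t}=\frac{e^{c_{t+1}}-e^{c_t}}{2\eta}\le2\mu^2e^{c_t}\varphi(c_t)\le2\mu^2. \tag{10}$$

Next,
$$\mathbb E_t\langle u^{t+1}-u^t,u^t\rangle=\frac\eta q\sum_{i=1}^n\mathbb P(i\in Q_t\mid\theta^t)\,\varphi(z_i^\top\theta^t)\,z_i^\top u^t.$$
The losses of the support vectors are ordered as $f_j=-z_j^\top u^t$, and monotonicity of $\varphi$ gives $\varphi(c_t-f_j)f_j\ge\varphi(c_t)f_j$. By (2), the support vectors contribute at most $-\eta\kappa\varphi(c_t)\|u^t\|$. By regularity, the other samples contribute at most $\eta\kappa\varphi(c_t)\|u^t\|/2$. Hence
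$$\mathbb E_t\langle u^{t+1}-u^t,u^t\rangle\le-\kappa h_t\|u^t\|/4. \tag{11}$$

Let $D=(\|u^{t+1}\|-\|u^t\|)/h_t\in[-1,1]$. By (10) and $\|u^{t+1}\|\le2\rho$,
$$X_{t+1}\le X_t+D+\kappa/16.$$
If $X_t<8/\kappa$, this gives $Y_{t+1}\le e^{1+1/8+1/128}<4$.

If $X_t\ge8/\kappa$, then (11) and the inequality $\|a+b\|-\|a\|\le(2\langle a,b\rangle+\|b\|^2)/(2\|a\|)$ give
$$\mathbb E_tD\le-\frac\kappa4+\frac1{2X_t}\le-\frac{3\kappa}{16}.$$
Hoeffding's lemma, $\mathbb E_te^{\lambda D}\le e^{\lambda\mathbb E_tD+\lambda^2/2}$, with $\lambda=\kappa/8$ then gives $\mathbb E_tY_{t+1}\le e^{-\kappa^2/128}Y_t$.

Combining the two cases,
$$\mathbb E[Y_{t+1}\mathbf 1\{N\ge t+1\}]\le e^{-\kappa^2/128}\,\mathbb E[Y_t\mathbf 1\{N\ge t\}]+4.$$
Iterating proves the lemma, since $4/(1-e^{-\kappa^2/128})\le516/\kappa^2$. ∎

*Proof of Theorem 3.* For fixed $t_0$, the variable $Y_{t_0}$ takes finitely many values. By Lemma 4, Markov's inequality and the Borel–Cantelli lemma, almost surely on $\{N=\infty\}$ we have $Y_t\le t^2$ for all large $t$.

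Since $\beta>0$, the $\omega_j$ are all equal. Theorem 1 then gives $u^t\to0$, $h_t=\Theta(1/t)$, and $\varphi(z_i^\top\theta^t)=O(t^{-1-\Delta})$ for $i>m$. Almost surely, then, $N=\infty$ for some $t_0$. It follows that
$$\|u^t\|\le16h_t\log t/\kappa=O(\log t/t)$$
for large $t$, which is part 1. Part 2 follows from (7). In part 3 we have $v^t=0$, so (7) bounds the gap, and the tangent of the angle is $\mu\|u^t\|/c_t=O(1/t)$.

For the lower bound, let $\psi$ be the vector in the span of the support vectors with $\psi^\top z_j=\alpha_1/A_m-\mathbf 1\{j=1\}$ for $j\le m$. Then $\psi\perp\hat w$, so $\psi^\top\theta^t=\psi^\top u^t$. The events $\{2\in S_t,\ 1\notin S_t\}$ are independent and have a common probability $p\in(0,1)$. On such an event, for large $t$, the set $Q_t$ contains a support vector and omits sample 1. Thus $\psi^\top u^t$ increases by $\Omega(1/t)$.

Divide $[2^k,2^{k+1})$ into disjoint blocks of length $\lfloor k\log2/(2\log(1/p))\rfloor$. The event holds throughout a given block with probability at least $2^{-k/2}$, and there are $\Omega(2^k/k)$ blocks. By the Borel–Cantelli lemma, such a block exists for every large $k$. At one of its endpoints, $\|u^t\|=\Omega(\log t/t)$. Inequality (2) implies $F_t\ge\kappa\|u^t\|$, so (7) gives $\operatorname{gap}(\theta^t)=\Omega(1/t)$ at these times. ∎

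*Proof of Theorem 4.* Here $v^t=0$, $c_t\ge0$, $h_t\le\eta\le\rho\kappa/(8\Lambda)\le\rho$ and $Y_0=1$. Apply Lemma 4 with $t_0=0$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$\|u^t\|\le8\Lambda h_t/\kappa\le\rho\qquad\text{for all }t\le\min\{N,T\}.$$
On this event $N>T$, since otherwise time $N$ would be regular.

At a regular time, $c_{t+1}-c_t\ge\eta\mu^2\varphi(c_t)/2$, and hence $e^{c_{t+1}}-e^{c_t}\ge\eta\mu^2/4$. For $1\le t\le T$ we obtain
$$e^{c_t}\ge1+\frac{\eta\mu^2t}4,\qquad h_t\le2\eta e^{-c_t}\le\frac8{\mu^2t},\qquad\|u^t\|\le\frac{64\Lambda}{\kappa\mu^2t}.$$
The distance between the unit vectors $\theta^t/\|\theta^t\|$ and $\mu\hat w$ is at most the tangent of their angle, $\mu\|u^t\|/c_t$. Since $\|z_i\|\le1$, it follows that $\operatorname{gap}(\theta^t)\le\|u^t\|/c_t$, which proves the bound. ∎

### A.6 Proof of Theorem 5

The quantities $m$, $\beta$ and $C(s,q)$ are invariant under rescaling, so take $z_i\sim N(0,I_d/d)$. Let $K$ be the Gram matrix, $E=K-I$ and $\epsilon=5\sqrt{n/d}\to0$. With probability at least $1-2e^{-n/2}$, all singular values of $[z_1,\dots,z_n]$ lie within $2\sqrt{n/d}$ of one (Davidson and Szarek, 2001). For large $n$ this implies the event $\mathcal E=\{\|E\|\le\epsilon\}$. On $\mathcal E$, our scaling differs from that of the theorem by a factor $1+o(1)$.

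Asymptotic statements below hold in probability. An event is *overwhelming* if its failure probability decays faster than every power of $n$. In Steps 1–3 the samples keep their original order, and $\alpha\in\mathbb R^n$ is extended by zeros.

**Step 1: leaving samples out.** The optimality conditions of the SVM are equivalent to $\alpha=(\mathbf 1-E\alpha)_+$. Since the positive part is nonexpansive, on $\mathcal E$ we have
$$\|\alpha-\mathbf 1\|\le\epsilon\|\alpha\|\le2\epsilon\sqrt n. \tag{12}$$
Hence $\|\alpha-\mathbf 1\|_1=o(n)$, $A_m/n\to1$ and $m/n\to1$.

For an index set $I$, let $\hat w^I$ and $\alpha^I$ be the SVM solution and its zero-extended dual vector after removing the samples in $I$. Put $g^I=(z_i^\top\hat w^I)_{i\in I}=(E\alpha^I)_I$. Comparing the two fixed-point equations outside $I$ gives $\|\alpha-\alpha^I\|\le\|\alpha_I\|+\epsilon\|\alpha-\alpha^I\|$. Therefore, on $\mathcal E$,
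$$\|\alpha-\alpha^I\|\le2\|\alpha_I\|,\qquad\|\alpha_I-(\mathbf 1-g^I)_+\|\le2\epsilon\|\alpha_I\|. \tag{13}$$
Given the samples outside $I$, the coordinates of $g^I$ are independent $N(0,\|\hat w^I\|^2/d)$ variables. Write $g_i=g^{\{i\}}$.

Assumption 1 holds almost surely. Indeed, the samples are linearly independent, and a support vector with $\alpha_i=0$ would have $g_i=1$.

**Step 2: extreme coefficients.** Given the other samples, $g_i-\sum_{j\ne i}K_{ij}$ is a centered Gaussian variable. By (12) applied to those samples, its variance is $O(\epsilon^2n/d)$ with overwhelming probability. A union bound shows that these $n$ differences are uniformly $O(\epsilon\sqrt{n\log n/d})=o(1)$.

Let $\bar z=\sum_jz_j$. The vectors $z_i-\bar z/n$ are jointly independent of $\bar z$, so we may write
$$\sum_{j\ne i}K_{ij}=\frac{\|\bar z\|^2}n-\|z_i\|^2+\frac{\|\bar z\|}{\sqrt d}(\xi_i-\bar\xi),$$
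where the $\xi_i$ are independent standard normal variables with average $\bar\xi$. On $\mathcal E$, both $\|\bar z\|^2/n$ and $\|z_i\|^2$ are $1+O(\epsilon)$. Hence $g_i=\sqrt{n/d}\,\xi_i+o(1)$ uniformly in $i$.

By (13) and the asymptotics of Gaussian maxima,
$$\max_i\alpha_i\to1+\tau^{-1/2},\qquad\text{and}\qquad\min_i\alpha_i\to1-\tau^{-1/2}\ \text{ if }\tau>1. \tag{14}$$
If $\tau<1$, Gaussian tail estimates and binomial concentration give, for each fixed $x\in(0,1]$,
$$N(x):=\#\{i:g_i\ge x\}=n^{1-\tau x^2+o(1)}. \tag{15}$$
Moreover, $n-m=N(1)$ by (13).

**Step 3: the smallest positive coefficient.** We show that, for $\tau<1$,
$$\min\{\alpha_i:\alpha_i>0\}=n^{\tau-1+o(1)}. \tag{16}$$

Let $M$ be the minimum of $\|\sum_ip_iz_i\|$ over probability vectors $p$ with $\|p\|\le2/\sqrt n$. Every probability vector gives a value at least $\mu$, and $p=\alpha/A_m$ attains $\mu$. By (12), $M=\mu$ on $\mathcal E$. As a function of the underlying standard Gaussian entries, $M$ is $2/\sqrt{nd}$-Lipschitz. Gaussian concentration makes $|M-\mathbb EM|\le n^{-3/4}$ overwhelming.

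For $|I|\le2$, (13) and Gaussian tails make $\|\alpha_I\|\le n^{1/4}$ overwhelming, and then $\|\hat w-\hat w^I\|=O(n^{1/4})$. Thus, with overwhelming probability,
$$\|\hat w^I\|/\sqrt d=(1+O(n^{-1/4}))\,\sigma_n,\qquad\sigma_n:=\frac1{\sqrt d\,\mathbb EM}\sim\sqrt{n/d}.$$
This event depends only on the samples outside $I$.

Let $\phi_n=n^{-\tau+o(1)}$ be the $N(0,\sigma_n^2)$ density at $1$. Take $x=n^{\tau-1\pm\nu}$ with fixed $0<\nu<1-\tau$. Because $\sigma_n^{-2}=O(\log n)$, on the preceding event each coordinate of $g^I$ has conditional density $(1+o(1))\phi_n$ uniformly on $[1-3x,1]$.

For $I=\{1\}$, (13) says that $\alpha_1=(1+O(\epsilon))(1-g_1)_+$. For $I=\{1,2\}$, it says that $\alpha_1,\alpha_2\in[x,2x]$ forces both coordinates of $\mathbf 1-g^I$ to lie within $O(\epsilon x)$ of $[x,2x]$. Consequently,
$$\begin{aligned}\mathbb P(0<\alpha_1\le x)&\le(1+o(1))x\phi_n,\\ \mathbb P(\alpha_1\in[x,2x])&=(1+o(1))x\phi_n,\\ \mathbb P(\alpha_1,\alpha_2\in[x,2x])&\le(1+o(1))(x\phi_n)^2.\end{aligned}$$
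Now $nx\phi_n=n^{\pm\nu+o(1)}$. With the minus sign, a union bound excludes coefficients in $(0,x]$. With the plus sign, exchangeability and Chebyshev's inequality produce a coefficient in $[x,2x]$. This proves (16).

**Step 4: the sign of the slack.** Sort the coefficients as in Assumption 1, and put
$$k=s-q,\qquad a_j=\frac{n\alpha_j}{A_m},\qquad b_j=\frac{n\gamma_j}{\Gamma_m},\qquad D_j=\frac{\Gamma_j}{\Gamma_m}-\frac{A_j}{A_m}.$$
Then
$$D_j=\frac1n\sum_{i\le j}(b_i-a_i)=\frac1n\sum_{j<i\le m}(a_i-b_i).$$
Also $\Gamma_m\to q$, because $m/n\to1$ and $\gamma_j\le s/n$.

If $\tau<q^2/k^2$, then (14) gives $\lim a_1=1+\tau^{-1/2}>s/q=\lim b_1$, so $D_1<0$. If $\tau<1/(k+1)$, then (15), (16) and Lemma 1(c) give
$$a_m=n^{\tau-1+o(1)}<n^{-\tau k+o(1)}=b_m,$$
so $D_{m-1}<0$. Thus $\beta<0$ when $\tau<\tau_*$.

Now let $\tau>\tau_*$ with $\tau\ne1$, and let $\nu>0$ be a sufficiently small constant. We treat three ranges of $j$.

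*Small $j$.* We have $\lim a_1<s/q$, and Lemma 1(c) gives $b_j\ge\frac sq(1-sj/n)$. Hence $b_j\ge\max\{a_j,1\}+\nu$ and $D_j\ge\nu j/n$ for $j\le\lceil\nu n\rceil$.

*Intermediate $j$.* The function $j\mapsto\Gamma_j/\Gamma_m-j/n$ is concave on $\{0,\dots,n\}$. It is nonnegative at $n$ and at least $\nu^2$ at $\lceil\nu n\rceil$. It is therefore at least $\nu^3$ for $\lceil\nu n\rceil\le j\le(1-\nu)n$. By (12), $A_j/A_m=j/n+o(1)$ uniformly, so $D_j\ge\nu^3/2$ in this range.

*Large $j$.* For $(1-\nu)n<j\le m$, Lemma 1(c) gives $b_j=O(\nu^k)$. If $\tau>1$, then (14) gives $m=n$ and $a_j\ge b_j+\nu$, so $D_j\ge\nu(n-j)/n$.

If $\tau<1$, choose $x\in(0,1)$ with $\tau kx^2>1-\tau$ before choosing $\nu$. This is possible because $\tau>1/(k+1)$. For $j\le n-N(x)$ in the present range, (13) gives $a_j\ge(1-x)/2>b_j$. For $n-N(x)<j\le m$, (15), (16) and Lemma 1(c) give
$$b_j\le n^{-\tau kx^2+o(1)}<n^{\tau-1+o(1)}=a_m\le a_j.$$
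So $D_j>0$ for every $j<m$ in this range.

We conclude that $\beta>0$, and that $\beta=\Omega(1/n)$ when also $\tau>1$.

**Step 5: the rates.** Part 1 follows from $\beta<0$ and Theorem 2.

In part 2, (15) gives $n-m\ge s$. Almost surely, some mini-batch therefore contains no support vector. Since $\theta^0=0$, the vector $(I-P)\tilde w$ is a nonnegative combination of the linearly independent vectors $(I-P)z_i$, $i>m$, with at least one positive coefficient. It is nonzero, and Theorem 3(2) gives the rate.

In part 3, we have $m=n$, $\sigma_{\min}\to1$, $\mu^2=1/A_m\sim1/n$ and $\kappa=\Omega(1/n)$. Theorem 3(3) gives the rate.

Finally, $C(s,s)=\log\alpha_1-A_m^{-1}\sum_j\alpha_j\log\alpha_j$. On bounded subsets of $[0,\infty)$ we have $|a\log a|=O(|a-1|)$. By (12) and (14), the second term tends to zero and the first tends to $\log(1+\tau^{-1/2})$. ∎
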